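# Doubly Exponential Running Time of the Gale-Shapley Algorithm on Irrational Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dean, Goemans and Immorlica proved that the Gale-Shapley algorithm for stable allocation terminates on real-valued data, in whatever order the jobs propose. On rational data it makes at most exponentially many proposals. We show that one irrational processing time can make the number of proposals doubly exponential. Our instance has two machines (plus the usual dummy), $k$ unit jobs, and one job of size $k+\varphi^{-2}$, where $\varphi$ is the golden ratio. The algorithm makes more than $\varphi^{2^k}$ proposals on it if waiting jobs are stacked in the order of their rejection, or if they are served by a suitable fixed priority.

We then determine the worst case for data from any fixed real quadratic ring. With $E$ edges and coefficients of absolute value at most $4E$, the worst case over all proposal orders is $2^{2^{(2+o(1))E}}$. With $n$ jobs and a fixed priority it is $H^{\Theta(2^n)}$, where $H\ge 3n$ is a sufficiently large bound on both the coefficients and the number of edges. With a first-in first-out queue, the number of proposals is polynomial in $H$.

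## 1 Introduction

In the stable allocation problem, divisible jobs of different sizes are assigned to machines of different capacities, and each side ranks the other. The Gale-Shapley (GS) algorithm [7] extends directly to this setting. A job offers its unassigned load to the best machine still open to it, and an overloaded machine returns load to the jobs it likes least. The algorithm does not specify which waiting job goes next. For stable matching this choice has no effect on the number of proposals [8], so one may scan for the first waiting job, keep a queue, or let the job just rejected go next, as McVitie and Wilson do [9].

Dean, Goemans and Immorlica [4], answering a question of Baïou and Balinski [2], showed that every order leads to termination even for irrational data. Their proof gives no bound on the number of proposals. They also gave an instance that requires exponentially many. For rational data nothing worse can happen, because each proposal moves at least one unit once denominators are cleared. One might expect a similar bound when the data involve only a number as simple as $\sqrt5$.

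We show that no such bound holds. On a small instance, the GS algorithm computes the *Engel expansion* of an input number $\alpha$, spending about $2q$ proposals on a digit $q$. For some quadratic irrationals each digit is roughly the square of the one before. As a result, ten jobs and two machines (plus a dummy) can require more than $10^{107}$ proposals in exact arithmetic, using either a stack or a fixed priority among the jobs. Another order solves the same instance in fewer than 100. Other choices of $\alpha\in(1/2,1)$ make the count grow faster than any prescribed function of the number of jobs.

For data from a real quadratic ring we prove matching upper and lower bounds. Roughly speaking, under a fixed priority each additional job can square the number of proposals. Under an arbitrary order each additional *edge* can square it twice, so instances with $O(n)$ jobs and machines can take $2^{2^{\Omega(n^2)}}$ proposals. A queue, on the other hand, is pseudopolynomial, which shows that our lower bounds must depend on the order. The upper bounds extend to every fixed real number field.

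To our knowledge, the best previous lower bound for the GS algorithm is the exponential one in [4]. Cseh and Skutella [3] proved an exponential lower bound for the related best response dynamics. The problem itself has strongly polynomial algorithms, due to Baïou and Balinski [2] and to Dean and Munshi [5], so our results concern the GS algorithm specifically. The closest work in spirit is that of Backman and Huynh [1], who make the Ford-Fulkerson algorithm simulate Euclid's algorithm in order to bound its transfinite running time. The golden ratio also drives non-terminating Ford-Fulkerson examples of Zwick [12]. Those runs are infinite, whereas all GS runs are finite and the question is how long they can be.

Section 2 describes the algorithm and analyzes the two-machine instance. Section 3 proves the upper bounds and then constructs the instances that match them.

## 2 The GS Algorithm with One Irrational Job

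### 2.1 The Algorithm and Its Proposal Orders

We use the model of [4]. There are $n$ jobs. Job $i$ has size $p_i>0$, machine $j$ has capacity $c_j>0$, and the amount $x_{ij}$ of $i$ assigned to $j$ may not exceed $u_{ij}\le\min(p_i,c_j)$. An *edge* is a pair with $u_{ij}>0$, and $E$ is the number of edges. Every job and machine has at least one edge and strictly ranks its neighbors. Every job ranks last a dummy machine $D$ with $c_D\ge\sum_i p_i$ and $u_{iD}=p_i$.

The *excess* of job $i$ is $e_i=p_i-\sum_j x_{ij}$. Machine $j$ is *full* if $\sum_i x_{ij}\ge c_j$. Initially $x=0$, and the list $L_i$ holds the neighbors of $i$, best first. While some job has positive excess, the algorithm selects such a job $i$ and performs a *proposal*:

1. Let $j$ be the first machine on $L_i$. Raise $x_{ij}$ by $\min(e_i,\,u_{ij}-x_{ij})$, which we call the *amount* of the proposal. If now $x_{ij}=u_{ij}$, delete $j$ from $L_i$.
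2. While $j$ is over capacity, let $i'$ be its least preferred job with $x_{i'j}>0$. Lower $x_{i'j}$ until it is zero or $j$ is exactly at capacity, and delete $j$ from $L_{i'}$ if it is still there.

The dummy never rejects anything, so a job with positive excess always has a nonempty list. We consider arbitrary selections of $i$, and three particular kinds.

- A *priority order* fixes a ranking of the jobs and selects the first job with positive excess.
- A *stack order* keeps the jobs with positive excess on a stack and selects the top one. That job is popped if step 1 uses up its excess. In step 2, a job is pushed at the moment its excess becomes positive.
- A *queue order* keeps these jobs in a queue. The front job is removed and proposes, and then all jobs with positive excess that are not in the queue are appended.

The initial arrangement of the stack or queue is arbitrary.

**Observation 1.** *A full machine remains full. Once $x_{ij}$ has been lowered it is never raised again. Hence the amounts of all proposals, each of which is positive, sum to at most $U=\sum_{ij}u_{ij}$.*

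### 2.2 Engel Expansions

For irrational $\alpha\in(0,1)$, define
$$\alpha_1=\alpha,\qquad q_t=\lceil 1/\alpha_t\rceil,\qquad \alpha_{t+1}=q_t\alpha_t-1 .$$
Every $\alpha_t$ is irrational, so
$$(q_t-1)\alpha_t<1<q_t\alpha_t,\qquad 0<\alpha_{t+1}<\alpha_t,\qquad q_t\ge2. \tag{1}$$
The $q_t$ are the *Engel digits* of $\alpha$. We use two known facts about them.

- Every nondecreasing unbounded sequence of integers $q_t\ge2$ is the digit sequence of the irrational number $\sum_t 1/(q_1\cdots q_t)$ [10].
- For Lebesgue-almost every $\alpha$, we have $q_t^{1/t}\to e$ [6].

The next observation is also classical. Shallit [11] treats the alternating expansions of the same numbers.

**Observation 2.** *If $\alpha+1/\alpha$ is an integer, then $\alpha_t=\alpha^{2^{t-1}}$ and $q_t>\alpha^{-2^{t-1}}$.*

Indeed, $0<\alpha<1$ gives $q_1=\alpha+1/\alpha$. Thus $\alpha_2=\alpha^2$, and $\alpha^2+\alpha^{-2}=q_1^2-2$ is again an integer.

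### 2.3 An Instance with Two Machines

The instance $I_k(\alpha)$ is given below. All edge capacities take the default value $u_{ij}=\min(p_i,c_j)$, and $c_D=2k+1$.

| Node | Size or capacity | Preferences, best first |
|---|---|---|
| job $g$ | $k+\alpha$ | $Z,\ M,\ D$ |
| jobs $w_1,\dots,w_k$ | $1$ | $M,\ Z,\ D$ |
| machine $M$ | $k$ | $g,\ w_k,\dots,w_1$ |
| machine $Z$ | $k$ | $w_k,\dots,w_1,\ g$ |

A small amount of load will circulate between $g$ and $w_1$ until $M$ has rejected all of $w_1$. At that moment the load splits. One part stays with $w_1$, and the other starts to circulate between $g$ and $w_2$.

**Theorem 1.** *Let $\alpha\in(0,1)$ be irrational. On $I_k(\alpha)$, under any stack order or under the priority order $g,w_k,\dots,w_1$, the number $N$ of proposals satisfies*
$$2\sum_{t=1}^k q_t\ \le\ N\ \le\ 2\sum_{t=1}^k q_t+k+3 .$$

*Proof.* In the first $k+2$ proposals, $g$ sends $k$ units to $Z$ and then $\alpha$ to $M$, and each $w_t$ sends one unit to $M$. Only the last of these causes a rejection, in which $M$ returns $\alpha$ units of $w_1$. Now $M$ is first on the list of $g$, and $Z$ is first on every other list. The following conditions hold for $t=1$:

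- Both $M$ and $Z$ are full.
- $M$ holds nothing of $w_1,\dots,w_{t-1}$, holds $1-\alpha_t$ of $w_t$, and holds all of $w_{t+1},\dots,w_k$.
- The jobs with positive excess are $w_1,\dots,w_t$. The excess of $w_t$ is $\alpha_t$, and under a stack order $w_t$ is on top.

Suppose they hold for some $t$. Both orders select $w_t$. It proposes $\alpha_t$ to $Z$, which rejects $\alpha_t$ of $g$. (The unit jobs have total size $c_Z$, so $Z$ never rejects them.) Both orders now select $g$, which proposes to $M$. Call these two proposals a *lap*. Since $M$ is full, the unused capacity of the edge $(g,M)$ equals the load of unit jobs on $M$. So $g$ proposes all of its excess $\alpha_t$ whenever that load exceeds $\alpha_t$.

Before lap $\ell$, machine $M$ holds $1-\ell\alpha_t$ of $w_t$. For $\ell\le q_t-2$ this exceeds $\alpha_t$ by (1). Then $M$ rejects $\alpha_t$ of $w_t$, and another lap follows.

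If $t<k$, then in lap $q_t-1$ machine $M$ first rejects the remaining $1-(q_t-1)\alpha_t$ of $w_t$. It then rejects
$$\alpha_t-\bigl(1-(q_t-1)\alpha_t\bigr)=\alpha_{t+1}$$
of $w_{t+1}$. The three conditions now hold for $t+1$.

If $t=k$, then in lap $q_k-1$ job $g$ fills its edge to $M$, which rejects the rest of $w_k$. After this, each unit job makes one more proposal, to $Z$, and $g$ makes at most $k+1$ proposals to $D$. The total is $(k+2)+2\sum_t(q_t-1)+k$, plus the proposals to $D$. □

**Corollary 1.** *Under the orders of Theorem 1, the following hold for $I_k(\alpha)$.*

(a) *For $\alpha=\varphi^{-2}=(3-\sqrt5)/2$, we have $N>\varphi^{2^k}$.*

(b) *For every function $f:\mathbf N\to\mathbf N$ there is one irrational $\alpha\in(1/2,1)$ such that $N\ge f(k)$ for all $k\ge2$.*

(c) *For almost every $\alpha\in(0,1)$, we have $N=e^{(1+o(1))k}$.*

*Proof.* For (a), apply Observation 2 with $\alpha+1/\alpha=3$. For (b), choose increasing digits with $q_1=2$ and $q_k\ge f(k)$ for $k\ge2$. Part (c) follows from $q_t^{1/t}\to e$. □

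For $k=9$, part (a) gives $N>10^{107}$. Suppose that we instead give $g$ the lowest priority. Then its excess is $\alpha$ whenever it proposes to $M$. It does so $\lceil k/\alpha\rceil$ times, and each time at most two unit jobs respond. The run has at most $k+2+3\lceil k/\alpha\rceil$ proposals, which is 83 for the same instance.

## 3 The GS Algorithm with Algebraic Data

In view of Corollary 1(b), an upper bound valid for all orders must take the arithmetic of the data into account.

### 3.1 Heights and Worst-Case Bounds

Fix real numbers $\theta_1,\dots,\theta_d$ that are linearly independent over $\mathbf Q$, and let $\Lambda$ be the set of their integer combinations.

**Definition 1.** *The* height *of $z=\sum_r a_r\theta_r\in\Lambda$ is $\|z\|=\max_r|a_r|$. We say that $\Lambda$ has* exponent *$\mu\ge2$ if there is $\gamma>0$ such that $|z|\ge\gamma\|z\|^{1-\mu}$ for every nonzero $z\in\Lambda$.*

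If the $\theta_r$ lie in a real number field of degree $\mu\ge2$, then $\Lambda$ has exponent $\mu$. This is Liouville's argument: a fixed integer multiple of $z$ is a nonzero algebraic integer, so its norm has absolute value at least 1, while its other $\mu-1$ conjugates are $O(\|z\|)$.

By a *real quadratic ring* we mean $\mathbf Z[\theta]$ with basis $1,\theta$, where $\theta$ is a real algebraic integer of degree two. It has exponent 2.

An instance has *height at most $H$* if all $p_i,c_j,u_{ij}$ lie in $\Lambda$ and have height at most $H$. We assume $H\ge2$. Hidden constants depend only on the basis and on $\mu$.

**Theorem 2.** *Let $\Lambda$ have exponent $\mu$. On an instance with $n$ jobs, $E$ edges and height at most $H$, the number of proposals is at most*

(a) *$(EH)^{O(\mu^{2E})}$ under any order;*

(b) *$(EH)^{O(\mu^{n})}$ under any priority order;*

(c) *$O(n(EH)^{\mu})$ under any queue order.*

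**Theorem 3.** *Fix a real quadratic ring.*

(a) *Over all orders and all instances with at most $E$ edges and height at most $4E$, the largest number of proposals is $2^{2^{2E\pm O(\sqrt E)}}$.*

(b) *There is a constant $H_0$ such that the following holds for $n\ge2$ and $H\ge\max(3n,H_0)$. Over all priority orders and all instances with $n$ jobs, at most $H$ edges and height at most $H$, the largest number of proposals is $H^{\Theta(2^n)}$.*

### 3.2 Upper Bounds

Every number computed by the algorithm lies in $\Lambda$. Put
$$R=\max(1,U/\gamma)=O(EH),\qquad B=36REH=(EH)^{O(1)}.$$
Observation 1 and Definition 1 give our basic counting tool.

**Observation 3.** *At most $Rh^{\mu-1}$ proposals of a run have amounts of height at most $h$.*

#### 3.2.1 Arbitrary Orders

**Definition 2.** *A proposal is* critical *if it raises some $x_{ij}$ to $u_{ij}$, makes a machine full for the first time, or lowers some $x_{ij}$ to zero. Otherwise it is* ordinary.

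Critical proposals play the role of the edge promotions in [4]. We need a sharp count of them.

**Lemma 1.** *A run has at most $2E$ critical proposals.*

*Proof.* The first event happens at most once per edge. For the other two, fix a machine $j$. It becomes full at most once, and it rejects nothing before that proposal. Each of its edges is lowered to zero at most once and then stays at zero. A full machine always has an edge with positive load, so at least one of its edges is never lowered to zero. Thus these two events occur at most $\deg(j)$ times in total at $j$. □

An ordinary proposal by $i$ has amount $e_i$. Either the machine is not full and keeps this load, or it is full and rejects exactly $e_i$ from a single job. Since heights are subadditive, we obtain the following.

**Observation 4.** *An ordinary proposal does not increase $\sum_i\|e_i\|$. It increases $\sum_{ij}\|x_{ij}\|$ by at most twice the height of its amount.*

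*Proof of Theorem 2(a).* Let $\Phi=3EH+\sum_{ij}\|x_{ij}\|$, and note that $\sum_i\|e_i\|\le\Phi$. Cut the run after each critical proposal. This gives at most $2E+1$ phases, numbered from 0. Let $\Phi_t$ be the value of $\Phi$ at the start of phase $t$.

By Observation 4, each ordinary proposal in this phase has an amount of height at most $\Phi_t$. There are therefore at most $R\Phi_t^{\mu-1}$ of them, and after them
$$\Phi\le\Phi_t+2R\Phi_t^\mu\le3R\Phi_t^\mu .$$

The critical proposal has amount $e_i$ or $u_{ij}-x_{ij}$, so its step 1 at most doubles $\Phi$. Its step 2 sets some entries to zero, and sets at most one entry to $c_j$ minus the other entries at $j$. This at most doubles $\Phi$ again. Hence $\Phi_{t+1}\le12R\Phi_t^\mu$.

Since $\mu\ge2$, we get $12R\Phi_{t+1}\le(12R\Phi_t)^\mu$, and so $12R\Phi_t\le B^{\mu^t}$. Phase $t$ has at most $1+R\Phi_t^{\mu-1}\le B^{\mu^{t+1}}$ proposals. The run has at most $(2E+1)B^{\mu^{2E+1}}$. □

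#### 3.2.2 Pointers

Between proposals, let each job *point* to the first machine on its list, if there is one. Let each full machine point to the least preferred job that it holds. Other nodes have no pointer. An edge is *fractional* if $0<x_{ij}<u_{ij}$. The next lemma is a form of Observations 4 and 5 of [4], and a similar structure is used in [5].

**Lemma 2.** *If $(i,j)$ is fractional, then $i$ points to $j$ or $j$ points to $i$.*

*Proof.* Job $i$ has proposed to $j$, so if $j$ is still on $L_i$ then it is first. Otherwise, since $x_{ij}<u_{ij}$, machine $j$ has rejected part of $i$. After that proposal $j$ was full and held no job worse than $i$. Any later proposal to $j$ from a worse job is rejected entirely, so $j$ points to $i$. □

If $Q$ is a set of jobs and full machines, adding up the loads gives
$$\sum_{i\in Q}e_i=\sum_{i\in Q}p_i-\sum_{j\in Q}c_j-\sum_{i\in Q,\,j\notin Q}x_{ij}+\sum_{i\notin Q,\,j\in Q}x_{ij}. \tag{2}$$
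Apart from the fractional edges, the right side has at most $3E$ terms, each of which is zero or plus or minus an input number. Their sum has height at most $3EH$.

#### 3.2.3 Priority Orders

Number the jobs $1,\dots,n$ from highest to lowest priority. Let $y_i=x_{ij}$, where $j$ is the first machine on $L_i$, and let $y_i=0$ if the list is empty. A proposal can change $y_i$ in only two ways. If the first machine on $L_i$ is deleted, then $y_i$ is reset to zero. Otherwise $y_i$ changes only when $i$ proposes, and it then increases by $e_i$.

**Lemma 3.** *When job $i$ is selected, either $e_i=z$ or $e_i=z-y_i$, for some $z\in\Lambda$ with $\|z\|\le3EH+\sum_{a>i}\|y_a\|$.*

*Proof.* Erase the pointers of jobs $i,\dots,n$. Let $Q$ consist of $i$ and all nodes from which the remaining pointers lead to $i$. Every machine in $Q$ has a pointer and so is full. Every job in $Q$ other than $i$ has higher priority than $i$ and so has zero excess. The left side of (2) is therefore $e_i$.

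No remaining pointer enters or leaves $Q$. By Lemma 2, a fractional edge with exactly one end in $Q$ must carry the erased pointer of some job $a\ge i$. If $a=i$, it contributes $-y_i$ to (2). If $a>i$, then $a\notin Q$ and it contributes $y_a$. □

*Proof of Theorem 2(b).* Set $G_n=3EH$ and $G_{i-1}=3RG_i^\mu$. We show by downward induction on $i$ that, throughout the run,
$$3EH+\sum_{a>i}\|y_a\|\le G_i. \tag{3}$$
This is trivial for $i=n$. Assume it for some $i\ge1$. By Lemma 3, a proposal by $i$ that does not reset $y_i$ either sets $y_i$ to $z$, or has amount $z$ and adds $z$ to $y_i$. In both cases $\|z\|\le G_i$. By Observation 3, the second case occurs at most $RG_i^{\mu-1}$ times. Thus $\|y_i\|\le G_i+RG_i^\mu$ at all times. Since $2G_i+RG_i^\mu\le G_{i-1}$, this proves (3) for $i-1$.

Every amount is of the form $e_i$ or $u_{ij}-y_i$, so it has height at most $G_0$ by Lemma 3 and (3). From $3RG_{i-1}\le(3RG_i)^\mu$ we get $3RG_0\le B^{\mu^n}$. The number of proposals is at most $RG_0^{\mu-1}\le B^{\mu^{n+1}}$. □

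#### 3.2.4 Queue Orders

The run in Theorem 1 is slow because nearly all of the excess is left waiting. Under a queue order, a job with positive excess is selected within the next $n$ proposals.

*Proof of Theorem 2(c).* Call a proposal *quiet* if it is ordinary, deletes nothing from any list, and raises no $x_{ij}$ from zero. At most $4E$ proposals are not quiet. A quiet proposal changes no pointer. It either places the proposer's whole excess on a machine that is not full, or passes that excess to the job two pointers ahead.

Consider a maximal block of consecutive quiet proposals. Regard each positive excess at the start of the block as a parcel. Parcels are never split, and until it is placed, each parcel moves at least once in any $n$ consecutive proposals. After $n^2$ proposals, every surviving parcel has visited some job twice, and so it lies on a cycle of pointers.

If the block continues beyond this point, some parcel survives. Let $Q$ be the set of nodes from which pointers lead to its cycle. All machines in $Q$ are full, and no pointer enters or leaves $Q$. By Lemma 2 and (2), the total excess in $Q$ has height at most $3EH$. It is positive, so it is at least $\gamma(3EH)^{1-\mu}$.

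Divide the rest of the block into groups of $n$ consecutive proposals. Each complete group moves all of this excess, so by Observation 1 the whole run has at most $R(3EH)^{\mu-1}$ complete groups. The number of proposals is at most
$$4E+(4E+1)(n^2+n)+nR(3EH)^{\mu-1}.$$
This is $O(n(EH)^\mu)$, because $n\le E$ and $\mu\ge2$. □

### 3.3 Matching Lower Bounds

The instance $I_k(\alpha)$ produces one Engel digit per unit job. To match Theorem 2(a), we need two digits from almost every edge: one as the edge fills and one as it empties. This means reusing jobs, so we must clear away their leftover excess without letting it merge with the circulating load.

#### 3.3.1 Rows

A *turn* of a job is a sequence of proposals by that job, ending when its excess is zero. Load *displaces* a job $f$ if it is proposed to a full machine that rejects an equal amount of $f$ in response. Fix an irrational $\alpha\in(0,1)$.

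**Definition 3.** *Distinct jobs $(g;f_1,\dots,f_k;g')$ form a* row *in the current state if $f_1,\dots,f_k,g'$ have zero excess and the following hold for as long as only $g,f_1,\dots,f_k$ propose.*

(i) *Of the load that $g$ proposes from now on, the $b$-th unit displaces $f_b$ for $b=1,\dots,k$, and the next $\alpha$ units displace $g'$.*

(ii) *The first unit of load that each $f_b$ proposes from now on displaces $g$.*

**Lemma 4.** *Suppose that $(g;f_1,\dots,f_k;g')$ is a row and $g$ has excess $\alpha_t$. There is a sequence of at least $q_{t+k-1}$ turns of $g,f_1,\dots,f_k$ in which $g$ proposes a total of $k+\alpha_{t+k}$ and each $f_b$ proposes a total of 1. Afterwards $g'$ has excess $\alpha_{t+k}$, job $g$ has excess $\alpha_t-\alpha_{t+k}$, and each $f_b$ has excess zero.*

*Proof.* Write $f_{k+1}=g'$, and give $g$ one turn. With $b=1$ and $s=t+b-1$, we are now in the following situation. Job $g$ has zero excess and has proposed $b-1+\alpha_s$ in total. Job $f_b$ has excess $\alpha_s$ and has not yet had a turn.

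From this situation, give $q_s-1$ turns each to $f_b$ and $g$, alternately. By (1), the total $(q_s-1)\alpha_s$ proposed by $f_b$ is less than 1, so all of it displaces $g$. After $\ell$ pairs of turns, $g$ has proposed $b-1+(\ell+1)\alpha_s$. This is less than $b$ for $\ell<q_s-1$, and it equals $b+\alpha_{s+1}$ for $\ell=q_s-1$. The last turn therefore leaves excess $\alpha_s-\alpha_{s+1}$ at $f_b$ and $\alpha_{s+1}$ at $f_{b+1}$. This is the same situation for $b+1$.

After doing this for $b=1,\dots,k$, give each of $f_1,\dots,f_k$ one more turn. The total proposed by $f_b$ becomes $q_s\alpha_s-\alpha_{s+1}=1$. The excess passed to $g$ telescopes to $\alpha_t-\alpha_{t+k}$. The step $b=k$ alone uses $2(q_{t+k-1}-1)\ge q_{t+k-1}$ turns. □

#### 3.3.2 A Dense Instance

The instance $J_k(\alpha)$ is defined by the next two tables, in which $a$ and $b$ range over $1,\dots,k$ unless stated otherwise. Each job's list starts with its *initial edges*, continues with its *later edges*, and ends with $D$. Edge capacities are in parentheses.

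| Job | Size | Initial edges | Later edges |
|---|---|---|---|
| $v_0$ | $\alpha$ | none | $S_0(\alpha)$ |
| $v_a$ | $k+\alpha$ | $S_{a-1}(\alpha),\ Y(k)$ | $M_1(1),\dots,M_k(1),\ S_a(\alpha),\ Z(k)$ |
| $v_{k+1}$ | $\alpha$ | $S_k(\alpha)$ | $M_0(\alpha)$ |
| $w_b$ | $k$ | $M_b(k)$ | $Y(k)$ |
| $g_b$ | $k+\alpha$ | $M_{b-1}(\alpha),\ Z(k)$ | $M_b(k+\alpha)$ |
| $g_{k+1}$ | $\alpha$ | $M_k(\alpha)$ | none |

The machines' lists are written in the order of rejection.

| Machine | Capacity | Preferences, **worst first** |
|---|---|---|
| $S_a\ (0\le a\le k)$ | $\alpha$ | $v_{a+1},\ v_a$ |
| $M_0$ | $\alpha$ | $g_1,\ v_{k+1}$ |
| $M_b$ | $k+\alpha$ | $w_b,\ v_1,\dots,v_k,\ g_{b+1},\ g_b$ |
| $Y$ | $k^2$ | $v_1,\dots,v_k,\ w_1,\dots,w_k$ |
| $Z$ | $k^2$ | $g_1,\dots,g_k,\ v_1,\dots,v_k$ |

We take $c_D=3k^2+2k+3$. Counting the dummy, there are $3k+3$ jobs, $2k+5$ machines and $k^2+12k+7$ edges.

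**Lemma 5.** *Some run of the GS algorithm on $J_k(\alpha)$ has at least $q_{2k^2}$ proposals.*

*Proof.* Write $\xi_r=\alpha_{rk+1}$, so that $\xi_0=\alpha$. We describe the beginning of a run in four parts.

*Setup.* Every job except $v_0$ fills its initial edges, which uses exactly its size. Every machine except $D$ is now exactly full, and nothing has been rejected. A turn of $v_0$ then gives $v_1$ excess $\xi_0$.

*Filling the edges $(v_a,M_b)$.* For $a=1,\dots,k$, apply Lemma 4 to $(v_a;w_1,\dots,w_k;v_{a+1})$. Before application $a$, the following hold by induction:

- Job $v_a$ has excess $\xi_{a-1}$ and has used none of its later edges. Job $v_{a+1}$ and all $w_b$ have zero excess.
- Each $M_b$ holds $k-a+1$ units of $w_b$, and $S_a$ holds $\alpha$ units of $v_{a+1}$.
- Each $w_b$ has sent $a-1$ units to $Y$. Machine $Y$ holds nothing of $v_1,\dots,v_{a-1}$, and $k$ units of each of $v_a,\dots,v_k$.

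The first two statements give condition (i) of Definition 3, and the third gives condition (ii). The totals in Lemma 4 give the statements for the next value of $a$.

At the end, each $M_b$ holds nothing of $w_b$, one unit of each of $v_1,\dots,v_k$, and $\alpha$ units of $g_{b+1}$. Job $v_{k+1}$ has excess $\xi_k$. For $1\le a\le k$, job $v_a$ has excess $\xi_{a-1}-\xi_a$ and has sent $\xi_a$ to $S_a$.

*Clearing the leftover excess.* First give $v_{k+1}$ a turn, which passes $\xi_k$ to $g_1$. Then give turns to $v_1,\dots,v_k$, in this order. By induction, $v_a$ has received a further $\alpha-\xi_{a-1}$ when its turn comes (this is zero for $a=1$). Its excess is then $\alpha-\xi_a$, which exactly fills its edge to $S_a$ and displaces $v_{a+1}$.

Now $v_1,\dots,v_k$ have zero excess, and $Z$ is first on their lists. All of the leftover is at $v_{k+1}$, which we leave waiting.

*Emptying the edges $(v_a,M_b)$.* For $b=1,\dots,k$, apply Lemma 4 to $(g_b;v_1,\dots,v_k;g_{b+1})$. Before application $b$, the following hold by induction:

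- Job $g_b$ has excess $\xi_{k+b-1}$ and has not used its later edge. Jobs $g_{b+1}$ and $v_1,\dots,v_k$ have zero excess.
- $M_b$ holds exactly one unit of each of $v_1,\dots,v_k$, and $\alpha$ units of $g_{b+1}$.
- Each of $v_1,\dots,v_k$ has sent $b-1$ units to $Z$. Machine $Z$ holds nothing of $g_1,\dots,g_{b-1}$, and $k$ units of each of $g_b,\dots,g_k$.

As before, these give conditions (i) and (ii), and Lemma 4 gives the statements for the next value of $b$. The last application has $t=(2k-1)k+1$, so it takes at least $q_{2k^2}$ turns. Each turn contains at least one proposal. □

#### 3.3.3 Choosing the Irrational Number

*Proof of Theorem 3.* Both upper bounds follow from Theorem 2 with $\mu=2$.

By the solvability of Pell's equation, the ring $\mathbf Z[\theta]$ contains a unit $\eta\in(0,1)$ of norm 1. For $r\ge1$, the number $\eta^r$ is irrational and has conjugate $\eta^{-r}$. Hence $\eta^r+\eta^{-r}$ is an integer, and Observation 2 applies to $\alpha=\eta^r$. The two coefficients of $\eta^r$ are fixed linear combinations of $\eta^r$ and $\eta^{-r}$, so $\|\eta^r\|\le\kappa\eta^{-r}$ for a constant $\kappa$.

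For (a), take the largest $k$ with $k^2+12k+7\le E$, so that $k^2=E-O(\sqrt E)$. For large $E$, the instance $J_k(\eta)$ has height at most $4E$. By Lemma 5, it has a run with more than
$$\eta^{-2^{2k^2-1}}=2^{2^{2E-O(\sqrt E)}}$$
proposals.

For (b), take the largest $r$ with $\kappa\eta^{-r}\le H/2$. If $H_0$ is large enough, then $r\ge1$ and $\eta^{-r}\ge\eta H/(2\kappa)\ge\sqrt H$. The instance $I_{n-1}(\eta^r)$ has $n$ jobs, $3n\le H$ edges and height at most $H$. By Theorem 1, a priority order makes more than $(\eta^{-r})^{2^{n-2}}\ge H^{2^{n-3}}$ proposals on it. □

Finally, the base $\mu$ in Theorem 2(a) and (b) cannot be lowered for any other integer exponent.

**Corollary 2.** *For every integer $\mu\ge3$ there is a set $\Lambda$ of exponent $\mu$ with the following instances, all of height $O(E)$: instances with $E=3n$ on which a priority order makes $2^{\Omega(\mu^n)}$ proposals, and instances on which some order makes at least $2^{\mu^{2E-O(\sqrt E)}}$.*

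*Proof.* Let $K_t=2^{\mu^t}$ and $\alpha=\sum_{t\ge0}1/K_t$, and let $\Lambda$ have basis $1,\alpha$. The Engel digits of $\alpha$ are $q_1=2$ and $q_t=2^{(\mu-1)\mu^{t-2}}$ for $t\ge2$. Theorem 1 and Lemma 5 give the stated counts.

The exponent follows from a standard estimate. The sum of the terms up to $1/K_t$ is $P_t/K_t$ with $P_t$ odd, and
$$K_t^{-\mu}\le\alpha-P_t/K_t\le2K_t^{-\mu}.$$
It suffices to consider $z=b\alpha-a$ with integers $a$ and $b\ge1$. Take the least $t\ge0$ with $K_t^{\mu-1}\ge4b$.

If $a/b=P_t/K_t$, then $b\ge K_t$, so $|z|\ge bK_t^{-\mu}\ge b^{1-\mu}$. Otherwise
$$|z|\ge 1/K_t-2bK_t^{-\mu}\ge1/(2K_t),$$
and the choice of $t$ gives $K_t\le(4b)^{\mu/(\mu-1)}\le(4b)^{\mu-1}$. In both cases $|z|\ge\tfrac12(4\|z\|)^{1-\mu}$. □

We have not determined whether Theorem 2 is tight for number fields of degree three or more. Nor have we determined the worst case for stack orders on dense instances, where the bounds of Theorems 1 and 2(a) differ.
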